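\documentclass[reprint,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{braket}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{The independence theorem for untrained quantum resources follows from a single sum}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
\noindent
This paper gives a short proof of Herbert's independence theorem: when a sufficiently generic quantum circuit supplies samples to a classical machine learning model, every circuit that achieves the same computational effects does so at the same average cost. The proof writes an output probability as a sum over measurement outcomes, and observes that the value of the sum determines its terms. It needs no auxiliary lemma, no group theory and no factorisation of permutations. The same argument yields both extensions of the theorem to models with an input. A supporting result shows that one layer of random single-qubit rotations already meets the hypothesis, almost surely.
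\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Several approaches to quantum machine learning leave the quantum circuit fixed and train only the classical processing of its measurement outcomes. Examples are quantum reservoir computing \cite{Fujii}, quantum kitchen sinks \cite{Wilson} and generative models with quantum latent distributions \cite{Bacarreza}. One would like to know whether a good choice of fixed circuit can make the classical processing cheaper across the board.

Herbert's \textit{independence theorem} \cite[Theorem~22]{Herbert} gives a negative answer. If the amplitudes of the resource state exhibit no numerical coincidences of a specified kind, then any other resource that achieves the same computational effects has exactly the same average cost.

This paper reproves the theorem under the same hypothesis, for all register sizes and all cost functions, and with no genericity assumption on the competing resource. The idea is that two classical programs which agree on one generic resource must agree on \textit{every} resource. Changing the resource can therefore merge computational effects, but can never split them. Section~\ref{sec:models} describes the models, and Section~\ref{sec:main} contains the proof (Theorem~\ref{thm:main}) and its corollaries. The separate asymptotic bounds in Ref.~\cite[Section~IV]{Herbert} are not treated here.

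\subsection{Double cosets and contingency tables}

The only earlier proof of which we are aware is Herbert's own. It introduces two groups of block-diagonal permutation matrices, $\mathcal{V}$ and $\mathcal{W}$. Its central lemma \cite[Lemma~19]{Herbert} states that permutations $P$ and $Q$ have the same output statistics on a generic resource exactly when $P = WQV$ for some $W \in \mathcal{W}$ and $V \in \mathcal{V}$, that is, when they lie in the same double coset. To construct $W$ and $V$, the permutation $PQ^{-1}$ is broken into moves within blocks and transpositions between blocks. These factors are then reordered, factorised again, and moved past $Q$.

That proof could be shortened by quoting the classical correspondence between double cosets of Young subgroups and contingency tables (see Diaconis and Simper \cite[Section~5]{DS}), although this would only delegate the construction of $W$ and $V$. The multiplicities that appear in our proof are entries of these tables. However, we neither prove nor use the correspondence, because the theorem does not require $W$ and $V$ to exist.

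Two ideas are retained from Ref.~\cite{Herbert}: that genericity forces equal probabilities to be made up of equal amplitudes, and that the argument can be finished by counting equivalence classes. The simplification consists in passing directly from the first to the second.

\subsection{Relation to \textit{no free lunch} theorems}

As Herbert explains, the result is analogous to the no free lunch theorems of Wolpert and Macready \cite{WM}, with a resource taking the place of an algorithm. It differs from the quantum no free lunch theorems of Refs.~\cite{Poland, Sharma}, which bound the risk of learning an unknown unitary from quantum data. None of these results is needed below.

\section{Machine learning models with an untrained quantum resource}
\label{sec:models}

We use the two models of Ref.~\cite[Definitions~2 and 3]{Herbert}, in the form where measurement precedes the classical computation. Fix the numbers $n_0$ of workspace bits, $n_q$ of resource qubits, $n_+$ of random bits and $n_x$ of input bits. Let $n$ be their sum, and fix an output length $n_y \leq n$. Resources are always compared within one model, with these sizes held fixed.

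The classical computation is an arbitrary permutation $P$ of $\{0,1\}^n$. Throughout, $x \in \{0,1\}^{n_x}$ is the input, $r \in \{0,1\}^{n_+}$ is uniform and independent of everything else, and measurements are in the computational basis.

\begin{defn}
\label{def:circuit}
In the \textbf{circuit model}, the resource is a unitary $U$ on $n_q + n_x$ qubits. Measuring $U\ket{0^{n_q}}\ket{x}$ gives a bitstring $i$, and the output $y$ consists of the first $n_y$ bits of $P(0^{n_0}, i, r)$.
\end{defn}

\begin{defn}
\label{def:state}
In the \textbf{state model}, the resource is a unitary $U$ on $n_q$ qubits. Measuring $U\ket{0^{n_q}}$ gives a bitstring $i$, and the output $y$ consists of the first $n_y$ bits of $P(0^{n_0}, i, r, x)$.
\end{defn}

In either model, write $\mu_{U,P}(y \,|\, x)$ for the probability of output $y$ on input $x$. When $n_x = 0$ the two models coincide, and we write $\mu_{U,P}(y)$. We abbreviate an all-zero register to $\ket{0}$.

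\section{Resources with the same reach have the same cost}
\label{sec:main}

\subsection{The cost of a family of computational effects}

Let $c$ be any real-valued function on the permutations of $\{0,1\}^n$, such as the minimum gate count. The next two definitions are those of Ref.~\cite[Definitions~6 and 7]{Herbert}.\footnote{We follow the verbal definition and the proofs there. The displayed formula in Definition~6, read literally, applies $P^{-1}$ in place of $P$. This makes no difference, as $c$ is arbitrary.}

\begin{defn}
The \textbf{computational effect} of $P$ with resource $U$ is $\mu_{U,P}$. Write $P \sim_U Q$ when $\mu_{U,P}(y \,|\, x) = \mu_{U,Q}(y \,|\, x)$ for all $x$ and $y$, and let $\Pi_U$ be the set of equivalence classes of $\sim_U$.
\end{defn}

Thus $\Pi_U$ is a partition of a finite set, with one class for each effect that $U$ can achieve. Each effect is charged for its cheapest implementation.

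\begin{defn}
The \textbf{overall cost} with resource $U$ is
\begin{equation}
\label{eq:cost}
C(U) = \frac{1}{|\Pi_U|} \sum_{K \in \Pi_U} \min_{P \in K} c(P).
\end{equation}
\end{defn}

\subsection{Preliminaries}

It remains to state the hypothesis \cite[Definitions~10 and 11]{Herbert}.

\begin{defn}
Let $\ket{\psi} = \sum_i \psi_i \ket{i}$ be a state and $D$ a positive integer, and let $\Phi$ be the multiset containing $D$ copies of $\psi_i$ for each $i$. The state is \textbf{distinct} if the numbers $|\psi_i|$ are pairwise different. It is \textbf{$D$-distinct} if any two sub-multisets of $\Phi$ with the same sum of squared magnitudes are equal.
\end{defn}

For $D = 1$ the two conditions together say that the outcome probabilities have distinct subset sums. In additive combinatorics, such a set is called \textit{dissociated} \cite{LY}.

\subsection{Main result: a short proof of the independence theorem}

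\begin{thm}
\label{thm:main}
Let $n_x = 0$, and suppose that $\ket{\psi} = U\ket{0}$ is distinct and $2^{n_+}$-distinct. If a resource $\tilde{U}$ achieves at least as many computational effects as $U$, and in particular if it achieves the same effects, then $\Pi_{\tilde{U}} = \Pi_U$ and $C(\tilde{U}) = C(U)$.
\end{thm}

\begin{proof}
Let $S(P,y)$ be the multiset containing one copy of $i$ for each pair $(i,r)$ such that $P(0^{n_0}, i, r)$ begins with $y$. It does not depend on the resource, and for every resource $R$,
\begin{equation}
\label{eq:sum}
\mu_{R,P}(y) = 2^{-n_+} \sum_{i \in S(P,y)} |\bra{i} R \ket{0}|^2 .
\end{equation}

Suppose that $P \sim_U Q$, and fix $y$. By (\ref{eq:sum}), the sums of $|\psi_i|^2$ over $S(P,y)$ and over $S(Q,y)$ are equal, and each uses any given $i$ at most $2^{n_+}$ times. By $2^{n_+}$-distinctness they use the same multiset of amplitudes, and by distinctness an amplitude determines its index. Hence $S(P,y) = S(Q,y)$. As this holds for all $y$, (\ref{eq:sum}) gives $P \sim_{\tilde{U}} Q$.

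Every class of $\Pi_{\tilde{U}}$ is therefore a union of classes of $\Pi_U$. Since $|\Pi_{\tilde{U}}| \geq |\Pi_U|$, each union consists of a single class. So $\Pi_{\tilde{U}} = \Pi_U$, and $C(\tilde{U}) = C(U)$ by (\ref{eq:cost}).
\end{proof}

\begin{remark}
Herbert's statement concerns any $\tilde{U}$ that can achieve the same set of effects as $U$. Whether effects are compared as output distributions or as equivalence classes, this gives $|\Pi_{\tilde{U}}| \geq |\Pi_U|$, so both readings are covered. As the partitions themselves are equal, (\ref{eq:cost}) may be replaced by any symmetric function of the classes, as in Ref.~\cite[Remark~8]{Herbert}.
\end{remark}

A small case illustrates the merging of classes.

\begin{example}
Take $n_0 = n_x = 0$ and $n_q = n_+ = n_y = 1$. Then $S(P,0)$ is $\{0,0\}$, $\{0,1\}$ or $\{1,1\}$. The state $\frac{1}{2}\ket{0} + \frac{\sqrt{3}}{2}\ket{1}$ is distinct and $2$-distinct, and it gives $y = 0$ with probability $\frac{1}{4}$, $\frac{1}{2}$ or $\frac{3}{4}$, respectively. For the state $\ket{+}$ all three probabilities are $\frac{1}{2}$, and the three classes become one.
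\end{example}

We next recover the two extensions to models with an input \cite[Corollaries~23 and 24]{Herbert}. In each case it suffices to show that $P \sim_U Q$ implies $P \sim_{\tilde{U}} Q$, as the last paragraph of the proof above then applies unchanged.

\begin{corollary}
\label{cor:circuit}
The conclusion of Theorem~\ref{thm:main} holds in the circuit model, for any $n_x$, if $U\ket{0}\ket{x^*}$ is distinct and $2^{n_+}$-distinct for some input $x^*$.
\end{corollary}

\begin{proof}
Define $S(P,y)$ as before. It does not depend on $x$, and (\ref{eq:sum}) gives $\mu_{R,P}(y \,|\, x)$ once $R\ket{0}$ is replaced by $R\ket{0}\ket{x}$. If $P \sim_U Q$, then agreement on the input $x^*$ forces $S(P,y) = S(Q,y)$ for all $y$, as above. So $P$ and $Q$ agree for every resource and every input.
\end{proof}

\begin{corollary}
\label{cor:state}
The conclusion of Theorem~\ref{thm:main} holds in the state model, for any $n_x$, if $U\ket{0}$ is distinct and $2^{n_+}$-distinct.
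\end{corollary}

\begin{proof}
Define $S_x(P,y)$ in the same way from $P(0^{n_0}, i, r, x)$. Then (\ref{eq:sum}), with $S_x$ in place of $S$, gives $\mu_{R,P}(y \,|\, x)$. If $P \sim_U Q$, the argument above, applied to each $x$, gives $S_x(P,y) = S_x(Q,y)$ for all $x$ and $y$. So $P \sim_{\tilde{U}} Q$.
\end{proof}

Here $P$ is free to overwrite the input register. Finally, two generic resources can be compared even when they generate different distributions.

\begin{corollary}
\label{cor:two}
If $U$ and $\tilde{U}$ both satisfy the hypothesis of Corollary~\ref{cor:circuit}, or both satisfy that of Corollary~\ref{cor:state}, then $\Pi_{\tilde{U}} = \Pi_U$ and $C(\tilde{U}) = C(U)$.
\end{corollary}

\begin{proof}
By symmetry assume that $|\Pi_{\tilde{U}}| \geq |\Pi_U|$, and apply the relevant corollary.
\end{proof}

\subsection{Random circuits satisfy the hypothesis}

Herbert shows that Haar random states satisfy the hypothesis almost surely, and suggests looking for other circuit classes that do so \cite[Section~III\,D]{Herbert}. Although this is not needed for the results above, the measure-zero argument given there extends readily. We use the standard fact that a real-analytic function on $\mathbb{R}^k$ which is not identically zero vanishes only on a set of Lebesgue measure zero \cite{Mityagin}.

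\begin{lemma}
\label{lem:random}
Let $v : \mathbb{R}^k \to \mathbb{C}^{2^m}$ be real-analytic, and suppose that its image contains a non-zero multiple of each computational basis vector. If $\theta \in \mathbb{R}^k$ is drawn from a distribution with a density, then almost surely $v(\theta) \neq 0$ and $v(\theta)/\|v(\theta)\|$ is distinct and $D$-distinct for every $D$.
\end{lemma}

\begin{proof}
Any failure of the conclusion gives a non-zero integer vector $a$ such that
\begin{equation}
f_a(\theta) := \sum_i a_i |v_i(\theta)|^2 = 0 .
\end{equation}
(For $D$-distinctness, $a$ is the difference of two vectors of multiplicities.) The function $f_a$ is real-analytic. Choosing $j$ with $a_j \neq 0$, we see that $f_a$ is non-zero wherever $v$ is a non-zero multiple of $\ket{j}$. Its zero set thus has measure zero, and there are only countably many $a$.
\end{proof}

\begin{corollary}
\label{cor:random}
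In either model, let $U$ be (i) Haar random, or (ii) a tensor product of single-qubit rotations $e^{-\mathrm{i}\theta_j Y}$, one per qubit, with independent angles uniform in $[0, 2\pi]$. Then the conclusion of Theorem~\ref{thm:main} holds almost surely. Moreover, $C(U)$ is almost surely equal to a constant, which is the same in cases (i) and (ii).
\end{corollary}

\begin{proof}
Apply $U$ to the all-zero state. In case (i) the result is distributed as a normalised vector of independent standard complex Gaussians, so Lemma~\ref{lem:random} applies with $\theta$ listing their real and imaginary parts. In case (ii) the result is
\begin{equation}
v(\theta) = \bigotimes_j \left( \cos\theta_j \ket{0} + \sin\theta_j \ket{1} \right),
\end{equation}
and the choices $\theta_j \in \{0, \pi/2\}$ give every basis vector, so the lemma applies again. Now use Corollary~\ref{cor:circuit} (with $x^* = 0^{n_x}$) or Corollary~\ref{cor:state}, followed by Corollary~\ref{cor:two}.
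\end{proof}

\section{Discussion}

The independence theorem rests on the separation of roles in (\ref{eq:sum}): the classical program chooses which terms are summed, and the resource supplies their values. For a generic resource the total reveals the choice, so such a resource tells apart any two programs that any resource can tell apart. There is no need to describe how two equivalent programs are transformed into one another, and that description is where the effort of the original proof is spent.

The proof also makes the scope of the theorem plain. It uses nothing about the resource except its outcome probabilities, and so applies equally to a classical source of randomness. Corollary~\ref{cor:random} reinforces Herbert's observation that entanglement does not measure resource value in this setting, since a random product state almost surely has exactly the same overall cost as a Haar random state. The two will generally produce different distributions, however, and the equivalence relation registers arbitrarily small differences between probabilities. The theorem is therefore compatible with an advantage on particular targets, such as that studied in Ref.~\cite{Bacarreza}.

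\end{document}
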